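\documentclass[preprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{hyperref}
\usepackage{physics}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\tau}}
\begin{document}

\title{Optimal Storage Capacity of Quantum Dimer Associative Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu, Agarwal and Martin stored singlet dimer coverings of $N$ spins in a four-spin exchange Hamiltonian and obtained a capacity of order $N^3/\log N$ from a local energy test. We determine how many random coverings can be stored in eigenstates when the couplings are chosen freely. For fixed even $k$ and a fixed singlet Mattis overlap strictly between $1/2$ and $1$, the optimal capacity of $k$-spin Hamiltonians is $\Theta(N^{k-1}\min(b,N)/\log N)$. Here $2^{-b}$ is the energy resolution relative to the norm, and $b$ is at least a large multiple of $\log N$. Four-spin interactions thus store $\Theta(N^3)$ coverings at a sufficiently high polynomial precision, and $\Theta(N^4/\log N)$ at unlimited precision. For the Heisenberg model the values are $\Theta(N)$ and $\Theta(N^2/\log N)$. The construction uses finely tuned exchange couplings and sets aside a small fraction of the spins. Once these are reset to a fixed state, a cold bath retrieves any memory from arbitrary errors on $N/10$ spins.
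\end{abstract}

\maketitle

\section{Introduction}

An associative memory restores a stored pattern from a damaged copy. In the Hopfield network~\cite{hopfield}, the patterns are written into the couplings of $N$ Ising spins, and recall is relaxation to low energy. The Hebbian choice of pair couplings holds a number of random patterns proportional to $N$~\cite{ags}. With $k$-spin couplings this becomes $N^{k-1}$, up to a logarithm that depends on the errors allowed~\cite{baldi,kh16}.

Gardner asked what the capacity becomes when the learning rule is dropped and all couplings are optimized~\cite{gardner}. Her question has since been studied for quantum channels with prescribed fixed points~\cite{lewenstein,labay} and for dissipative quantum networks that hold classical patterns~\cite{bodeker}. In a separate direction, quantum fluctuations were found to stabilize product-state patterns in a Hebbian network of vector spins~\cite{barney}.

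Hu, Agarwal and Martin~\cite{ham} introduced a few-body model whose memories are entangled. Each memory pairs the spins into singlets. Expanding the projectors onto these states and keeping products of $p$ exchange operators gives a $2p$-spin Hamiltonian. For $p\ge2$, their analysis finds that of order $N^{2p-1}/\log N$ random memories are stable, in the sense that one- and two-spin rotations do not lower the mean energy. For $p=1$ they find no extensive capacity. They also examine the overlap of actual eigenstates with the memories, at sizes too small to reveal its scaling, and they leave dissipative retrieval open. How many dimer coverings can the eigenstates of such a Hamiltonian hold, if its couplings are chosen as well as possible?

We answer this question up to a constant factor. Fix $k=2p\ge2$ and a required overlap $m_0\in(1/2,1)$. Suppose that energies are resolved to a fraction $2^{-b}$ of the norm of the Hamiltonian, where $b\ge C_0\log N$ for a large constant $C_0(k,m_0)$. Then the optimal capacity for random coverings is of order
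\begin{equation}
K_*(N,b)=\frac{N^{k-1}\min(b,N)}{\log N}.
\label{eq:law}
\end{equation}
The construction uses only the exchange operators of Ref.~\cite{ham}, on the same $N$ spins. Its memories are the lowest eigenstates. They are retrieved by cooling, after a small fixed set of spins has been reset. The matching limit holds for every $k$-local Hamiltonian and every part of its spectrum. Our criterion differs from the local test of Ref.~\cite{ham}: it refers to true eigenstates, but tolerates a small fraction of broken singlets.

The closest methods come from Hamiltonian simulation. We use perturbative gadgets~\cite{kkr,ot,bh} and the four-spin encoding behind the universality of the Heisenberg model~\cite{cmp}. Kohler \emph{et al.}~\cite{kohler} write a target Hamiltonian into the digits of a coupling, and digit extraction is also known in feedforward neural networks~\cite{bmm,vys}. Hidden units have been used to lower the interaction order of classical dense memories~\cite{kh21}. The simulation theorems spend at least one auxiliary spin per term of the target, which here would far exceed $N$. Our main task is to fit all the memories into a small fraction of $N$ auxiliary spins.

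\section{Method and Model}

\subsection{Dimer Memories and Exchange Hamiltonians}

Let $N$ be even. A covering $\mu$ is a perfect matching of $N$ spins-$\frac12$, and $\ket{\psi_\mu}$ is the product of singlets on its bonds. With $P_{ij}=(1-\bs_i\cdot\bs_j)/4$, the number of broken singlets and the singlet Mattis overlap of Ref.~\cite{ham} are
\begin{equation}
D_\mu=\sum_{(ij)\in\mu}(1-P_{ij}),\qquad
m_\mu(\rho)=\frac2N\sum_{(ij)\in\mu}\tr\rho P_{ij}.
\end{equation}
An \emph{exchange Hamiltonian of order $p$} has the form
\begin{equation}
H=J_0+\sum_{i<j}J_{ij}\,\bs_i\cdot\bs_j+\sum_M J_M\prod_{(ij)\in M}\bs_i\cdot\bs_j ,
\label{eq:exchange}
\end{equation}
where $M$ runs over sets of $p$ disjoint pairs and the couplings are real. It is $k$-local with $k=2p$. For $p=1$ it is the Heisenberg model.

\subsection{Storage Criterion}

A criterion based on eigenstates must exclude very large degeneracies, since $H=0$ has every covering as an eigenstate. We impose little else. We say that $H$ \emph{stores $\mu$ with overlap $m_0$ at precision $b\le\infty$} if there are an energy $E$ and a width $\delta>0$, with $\delta\ge2^{-b}\|H\|$, such that
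\begin{enumerate}
\item some normalized superposition of eigenstates with energies in $[E-\delta,E+\delta]$ has $m_\mu\ge m_0$;
\item at most $e^{N/\log N}$ eigenvalues, counted with multiplicity, lie in $[E-2\delta,E+2\delta]$.
\end{enumerate}
This covers isolated levels as well as a degenerate ground space spanned by polynomially many memories. The \emph{optimal capacity} is the largest $K$ such that, with probability at least $1/2$, a single $k$-local Hamiltonian stores all of $K$ independent uniform coverings. The Hamiltonian may depend on the coverings in any way. Polynomial precision means $b=O(\log N)$.

\subsection{Method}

Fix $0<\epsilon\le1/100$. We call the last $N_h=2\lfloor\epsilon N/2\rfloor$ spins \emph{hidden} and the other $N'=N-N_h$ spins \emph{visible}. Virtual excitations of the hidden spins will generate a many-body memory Hamiltonian on the visible ones, so that no truncation is needed.

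\begin{proposition}\label{prop}
Fix $p\ge1$, $k=2p$, $\epsilon$ and $\beta\ge1$. There are $c_1,C_1>0$ such that the following holds for large $N$ and every integer $\ell$ with $3\log_2N\le\ell\le c_1N$. Take any $K\le c_1N^{k-1}\ell/\log N$ coverings of the visible spins, numbered $\mu=0,\dots,K-1$. For a real function $f$ with $|f|\le2^\ell$ and $0\le\kappa\le1/K$, put
\begin{equation}
T=E_0-\sum_{\mu=0}^{K-1}(1+\kappa\mu)f(D_\mu),\qquad E_0=1+2K\max|f| .
\label{eq:target}
\end{equation}
Then there is an exchange Hamiltonian $H>0$ of order $p$ on the $N$ spins with
\begin{equation}
\|H\|\le2^{C_1\ell},\qquad
\big\|H^{-1}-T^{-1}\otimes\dyad{\Omega}\big\|\le2^{-\beta\ell}.
\label{eq:sim}
\end{equation}
Here $\ket\Omega$ is a total singlet of the hidden spins that does not depend on which coverings are stored.
\end{proposition}

Since $T\ge1$, Eq.~(\ref{eq:sim}) with large $\beta$ says that the low-energy part of $H$ is $T$ and that all other levels lie far above. The choice $f(d)=\delta_{d0}$, $\kappa=0$ gives the full projector Hamiltonian of Ref.~\cite{ham} on the visible spins. Each of its fixed-order terms is also of the form (\ref{eq:target}), up to a shift and a scale.

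The mechanism is as follows. A register with one excitation among $L$ qubits points to one of about $L$ addresses. With $k$ such registers, each using a small fraction of $N$ qubits, a $k$-body interaction addresses a table of $L^k$ couplings. Each coupling has $\ell$ binary digits, which list about $\ell/\log N$ bonds. The hidden spins rest in a superposition of all addresses and all guesses for the digits. A wrong guess blocks a virtual transition. A correct guess allows it, and contributes an exchange on the bond that was read. The same registers therefore serve all memories at once. Appendix~\ref{app:construction} gives the proof.

\section{Storage Capacity and Eigenstate Properties}

We take $f(d)=\max(R-d,0)$ with $R=\lceil0.11N\rceil$. Each memory then lies at the bottom of a linear well of radius $R$. As suggested in Ref.~\cite{ham}, slightly unequal weights remove the degeneracy between memories.

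\begin{theorem}\label{thm:store}
Fix $p\ge1$, $k=2p$ and $0<\epsilon\le1/100$. There are $c,C_0>0$ such that the following holds for large even $N$ and $b\ge C_0\log N$. Take any $K\le cK_*(N,b)$ coverings of the $N$ spins, no two of which share more than $N/100$ bonds. There is an exchange Hamiltonian $H$ of order $p$, with $\|H\|\le2^{b/2}$, whose $K$ lowest eigenvalues are simple and each at distance at least $1/(5K)$ from the rest of the spectrum. Their eigenstates $\ket{\phi_\mu}$, one for each covering, satisfy
\[
m_\mu(\phi_\mu)\ge1-3\epsilon .
\]
\end{theorem}

For $3\epsilon\le1-m_0$ and large $C_0$, this meets the storage criterion with $\delta=1/(11K)$. Random coverings satisfy the hypothesis with probability tending to one. Indeed, a uniform covering contains $q$ prescribed bonds with probability at most
\begin{equation}
\frac1{(N-1)(N-3)\cdots(N-2q+1)}\le\frac1{q!},
\label{eq:bonds}
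\end{equation}
so the hypothesis fails with probability at most $K^22^{N/2}/\lceil N/100\rceil!$.

The wells do not interfere because a spin cannot form a singlet with two partners. This makes the subspaces $D_\mu\le R$ orthogonal up to exponentially small errors, although the operators $D_\mu$ do not commute. The details are in Appendix~\ref{app:spectrum}.

\section{Retrieval by Cooling}

We couple every spin to a bath that can only absorb energy, using filtered jump operators as in Ref.~\cite{dcl}. Fix a smooth function $0\le\varphi\le1$ that equals $1$ on $[1,5/4]$ and vanishes outside $[1/2,2]$. With $\Pi_E$ the spectral projectors of $H$, the dynamics is
\begin{align}
\dot\rho&=-i[H,\rho]+\sum_{j,\alpha}\Big(\Lambda_{j\alpha}\rho\Lambda_{j\alpha}^\dagger-\tfrac12\{\Lambda_{j\alpha}^\dagger\Lambda_{j\alpha},\rho\}\Big),\nonumber\\
\Lambda_{j\alpha}&=\sum_{E,E'}\varphi(E-E')\,\Pi_{E'}\sigma_j^\alpha\Pi_E .
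\label{eq:bath}
\end{align}
The memories enter only through $H$.

\begin{theorem}\label{thm:retrieve}
The Hamiltonian of Theorem~\ref{thm:store} can be chosen with the following property. Start from any stored $\ket{\psi_\mu}$, apply an arbitrary quantum channel to any set of at most $N/10$ spins, and reset the hidden spins to $\ket\Omega$. Under Eq.~(\ref{eq:bath}),
\[
\big\|\rho(t)-\dyad{\phi_\mu}\big\|_1\le N^{-1/2}\qquad\text{for all }t\ge\log N .
\]
\end{theorem}

The reset supplies no information about $\mu$, so the memory is addressed by its content, from one damaged copy. Inside the well of $\mu$, the only transitions in the band of the bath turn a triplet on a bond of $\mu$ into a singlet. Broken bonds therefore heal independently (Appendix~\ref{app:retrieval}). In units where $\|H\|=1$, the retrieval time is at most $2^{b/2}\log N$, which is polynomial at polynomial precision.

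\section{Entanglement Structure and the Limit on Capacity}

No choice of couplings improves on Theorem~\ref{thm:store} by more than a constant factor.

\begin{theorem}\label{thm:limit}
Fix $k\ge2$ and $m_0\in(1/2,1)$. There is $C$ such that the following holds for large even $N$ and $\log N\le b\le\infty$. Draw $K\ge CK_*(N,b)$ independent uniform coverings. With probability at least $1-e^{-N}$, no $k$-local Hamiltonian on the $N$ spins stores them all with overlap $m_0$ at precision $b$.
\end{theorem}

Theorems~\ref{thm:store} and~\ref{thm:limit} together give Eq.~(\ref{eq:law}). The limit rests on monogamy. Let $S$ be a set of spins not containing $i$. Its total spin is at most $|S|/2$, so addition of angular momenta gives Anderson's bound~\cite{anderson}
\begin{equation}
\sum_{j\in S}P_{ij}\le\frac{|S|+1}{2}.
\label{eq:star}
\end{equation}
A spin thus has boundedly many partners whose singlet weight exceeds $1/2$ by a fixed amount. A state with overlap $m_0$ consequently specifies of order $N\log N$ bits of the covering. Its position in the spectrum accounts for only $O(N)$ of these, and the rest must come from the $O(N^k)$ couplings. Appendix~\ref{app:limit} shows that each coupling supplies $O(\min(b,N))$ bits.

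The value $1/2$, which is also the threshold for nonzero concurrence in Ref.~\cite{ham}, cannot be included. The Hamiltonian $\sum_{i=1}^N2^i\sigma_i^z$ has a simple spectrum, and every covering has overlap exactly $1/2$ with one of its eigenstates.

\section{Discussion}

For fixed even $k$, fixed $m_0\in(1/2,1)$ and $b\ge C_0\log N$, we have found the order of the optimal capacity for random dimer coverings. Rotation-invariant exchange Hamiltonians attain it.

Reference~\cite{ham} notes that its exponent $2p-1$ agrees with that of classical $2p$-spin networks and asks whether this is accidental. For optimized couplings at polynomial precision, the same exponent has a simple origin: $N^{2p}$ couplings carry of order $\log N$ bits each, and a covering costs of order $N\log N$ bits. The further factor $N/\log N$ is bought with exponential precision, so we do not interpret it as an advantage due to entanglement.

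The construction is not a practical design. It uses many nested energy scales, the constant $C_0$ grows very rapidly as $m_0\to1$, and retrieval assumes that $\ket\Omega$ can be prepared. Our bounds also do not fix the optimal dependence on $1-m_0$, or the capacity for odd $k$. It would be useful to know how small $C_0$ can be made.

\appendix

\section{Construction of the Exchange Hamiltonian}
\label{app:construction}

We prove Proposition~\ref{prop} by replacing $T$ with simpler Hamiltonians on larger spaces, in a bounded number of rounds. We write $A\circ B=(AB+BA)/2$, and $[\,\cdot\,]$ denotes the projector onto the stated condition.

\subsection{Elimination of High-Energy States}

Every round uses the following form of second-order perturbation theory (compare Ref.~\cite{bh}).

\begin{lemma}\label{lem:elim}
Let $G\ge0$ have kernel projector $\Pi_0$, with $G\ge1-\Pi_0$, and let $G^{-1}$ be its inverse off the kernel. Let $F,H_0$ be Hermitian, with $\Pi_0F\Pi_0=0$, and put $M=1+\|F\|+\|H_0\|$. Suppose that on the kernel
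\[
H_{\rm eff}=\Pi_0(H_0-FG^{-1}F)\Pi_0\ge\tfrac12 .
\]
If $\Delta/M^3$ exceeds an absolute constant, then $H'=\Delta^2G+\Delta F+H_0$ is positive and $\|H'^{-1}-H_{\rm eff}^{-1}\oplus0\|=O(M^3/\Delta)$.
\end{lemma}

\emph{Proof.} Label the kernel by $0$ and its complement by $1$. Then $H'_{11}\ge\Delta^2/2$, and the resolvent identity gives $(H'_{11})^{-1}=\Delta^{-2}G^{-1}+O(M\Delta^{-3})$. Hence $Y=(H'_{11})^{-1}H'_{10}=O(M/\Delta)$, and the Schur complement is
\[
S=H'_{00}-H'_{01}Y=H_{\rm eff}+O(M^3/\Delta)\ge\tfrac14 .
\]
It follows that $H'>0$ and
\[
H'^{-1}=\begin{pmatrix}S^{-1}&-S^{-1}Y^\dagger\\-YS^{-1}&YS^{-1}Y^\dagger+(H'_{11})^{-1}\end{pmatrix}.\qquad\square
\]

The errors in the inverses add from round to round. Because $T\ge1$, every Hamiltonian in the sequence stays above $1/2$, and a small error in its norm causes a comparable error in its inverse. If all coefficients before a round are $2^{O(\ell)}$, we obtain any prescribed error $2^{-O(\ell)}$ with $\Delta=2^{O(\ell)}$. The same holds for the inverse of the small parameter $\theta$ used below, which is chosen before $\Delta$. A bounded number of rounds therefore gives Eq.~(\ref{eq:sim}). From now on we track only the form of the terms and the number of hidden spins, and we omit coefficients and additive constants.

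\subsection{Replacement Rules}

A \emph{dial} is a hidden system whose basis states are labeled by the integers in $[0,L')$, for some $L'$. Its \emph{driver} is $1-\dyad\omega$, where $\ket\omega$ is the uniform superposition. A qubit is a dial with $L'=2$; we write $\pi=\dyad1$ and $X=\ketbra01+\ketbra10$. A \emph{readout} is a sum of real diagonal operators on single dials. For example, an integer held in binary is a readout. We also use \emph{bare} spins: the visible spins, and hidden spins denoted by $\bt$.

Each rule below adds fresh hidden systems and applies Lemma~\ref{lem:elim}, with all other terms kept in $H_0$. The operators $A$, $B$, $A^\alpha$, $B^\alpha$ are Hermitian.

\emph{Resolvent.} Let $\mathcal C\ge1$ and $\gamma\ge0$. A term $-\gamma\,\mathcal C^{-1}$ can be replaced by $\pi\mathcal C$ and $X$, using one fresh qubit. Take $G=\pi\mathcal C$ and $F=\sqrt\gamma X$.

\emph{Scalar cut.} A term $A\circ B$ can be replaced by $AX$, $BX$, $B^2$ and $\pi$. Take $G=\pi$ and $F=(\theta^{-1}B-\theta A/2)X$. The second-order term is
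\[
-\theta^{-2}B^2+A\circ B-\theta^2A^2/4 .
\]
We cancel the first part in $H_0$, and the last is negligible. This is an asymmetric form of the subdivision gadget~\cite{ot}. It avoids having to implement $A^2$.

\emph{Vector cut.} A term $\sum_\alpha A^\alpha\circ B^\alpha$ can be replaced by $\mathbf A\cdot\bt$, $\mathbf B\cdot\bt$, $\mathbf B\cdot\mathbf B$ and $\bt\cdot\bt'$, using two fresh bare spins. Let $G$ be their triplet projector and $F=(\theta^{-1}\mathbf B-\theta\mathbf A/2)\cdot\bt$. The calculation is the same, since $\langle\tau^\alpha\tau^{\alpha'}\rangle=\delta^{\alpha\alpha'}$ in the singlet.

These three rules can be applied to any number of terms in one round, by summing their operators $G$ and $F$. Different summands of $F$ excite different fresh systems, and $G$ preserves which system is excited, so there are no cross terms.

\emph{Constrained sum.} Let $x$ run over the $n_x\le2^{O(\ell)}$ joint values of some fresh dials. Let $\mathcal C(x)\ge0$ have integer spectrum and commute with $A(x)$. Assume that $\sum_x[\mathcal C(x)=0]$ is a multiple of the identity. Then
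\[
\sum_xA(x)[\mathcal C(x)=0]
\]
can be replaced by the drivers and by $\pi A$, $\pi\mathcal C$, $\pi$ and $X$. Here $A=\sum_xA(x)\otimes\dyad x$, and similarly for $\mathcal C$.

To see this, first let $G$ be the sum of the drivers and $F=0$, which averages over $x$. By the assumption, the sum is reproduced up to a constant by $n_x(A-\theta^{-1})[\mathcal C=0]$. Considering the subspaces $\mathcal C=0$ and $\mathcal C\ge1$ separately gives
\[
(A-\theta^{-1})[\mathcal C=0]=-\theta^{-1}\big(1+\theta A+\theta^{-2}\mathcal C\big)^{-1}+O\big(\theta(1+\|A\|^2)\big).
\]
Now apply the resolvent rule to twice the operator in parentheses.

Our first goal is a Hamiltonian made of the following \emph{simple terms}:
\begin{enumerate}
\item products of at most $k$ factors on distinct dials, each a real diagonal operator or the $X$ of a qubit;
\item drivers;
\item exchanges between two bare spins;
\item \emph{switches} $X\,\mathbf U\cdot\mathbf W$, where $\mathbf U,\mathbf W$ are real linear combinations of bare spin vectors and different switches use different qubits.
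\end{enumerate}
On the way we meet \emph{monomials}. A monomial is a product of mutually commuting factors, each a readout, an $X$, or an exchange between two hidden bare spins.

\subsection{Reading the Memories from a Table}

Let $g$ be a large integer constant, fixed at the end, and put
\[
n=N'/2,\qquad L=\lceil N'/g\rceil,\qquad Q=(gL)^2,\qquad r=\lfloor\ell/\log_2Q\rfloor .
\]
Pad the list with arbitrary coverings until its length $K'<2K$ is a power of two. For small $c_1$ and large $N$,
\begin{equation}
1\le r\le\ell\le L,\qquad nK'\le rL^k .
\label{eq:room}
\end{equation}
Number the visible spins from $0$, and read their indices modulo $N'$. An integer $i\in[0,gL)$ is held as $i=gi_1+i_2$, on one dial with $L$ values and one with $g$ values.

\emph{Sum over memories.} Introduce binary integers $\mu,\bar\mu\in[0,K')$ and an integer $d\in[0,gL)$. Set $f(d)=0$ for $d>n$. Apply the constrained sum with
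\[
A=-(1+\kappa\mu)f(d),\qquad \mathcal C=(\mu+\bar\mu-K+1)^2+(D_\mu-d)^2 .
\]
Here $\sum_x[\mathcal C(x)=0]=K$, and the constrained sum is $T-E_0$. Since $f(d)=\sum_{v<g}[d_2=v]f(gd_1+v)$, we obtain simple terms, boundedly many monomials, and the term $\pi(D_\mu-d)^2$.

\emph{Sum over bonds.} Define
\[
Y_{iji'j'}=\sum_\alpha\sigma_i^\alpha\circ\big(\sigma_j^\alpha\circ(\bs_{i'}\cdot\bs_{j'})\big).
\]
For disjoint bonds this is the product of the two exchanges. For equal bonds it is $3$, because $\sigma_j^\alpha\circ(\bs_i\cdot\bs_j)=\sigma_i^\alpha$. We have $4D_\mu-3n=\sum_{(ij)\in\mu}\bs_i\cdot\bs_j$ and $(\bs_i\cdot\bs_j)^2=3-2\bs_i\cdot\bs_j$. With the readout $u=3n-4d$, it follows that
\begin{equation}
16(D_\mu-d)^2=u^2+\sum_{(ij)\in\mu}\ \sum_{(i'j')\in\mu}\Big(Y_{iji'j'}+\frac{2u-2}{n}\,\bs_i\cdot\bs_j\Big).
\label{eq:square}
\end{equation}

We record all bonds in a table of integers $0\le w_a<Q^r\le2^\ell$, indexed by $a\in[0,L^k)$. Number the bonds of each covering by $t\in[0,n)$. If bond $t$ of $\mu$ is $(ij)$, write $n\mu+t=ra+s$ with $0\le s<r$, and let digit $s$ of $w_a$ in base $Q$ be $i+gLj$. Unused digits are zero. Equation~(\ref{eq:room}) ensures that the table is large enough.

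Introduce $k$ dials $a_1,\dots,a_k$ for the base-$L$ digits of $a$, a dial $s\in[0,r)$, integers $i,j\in[0,gL)$, and $\ell$-bit integers $t,\bar t,y,z,\bar z$. Consider the equations
\begin{align}
t+\bar t&=n-1,& ra+s&=n\mu+t,\nonumber\\
z+\bar z&=Q^s-1,& w_a&=z+Q^s(i+gLj+Qy).
\label{eq:check}
\end{align}
The first allows exactly the values $0\le t<n$, and the second then fixes $a$ and $s$. The third forces $z<Q^s$, and the fourth then fixes $z,i,j,y$. Thus for every $\mu<K'$ there are exactly $n$ solutions, one for each bond $(ij)$ of $\mu$.

Take two copies of these registers, sharing the same $\mu$. Let $\mathcal C$ be the sum of the squared differences between the two sides of all eight equations, so that $\sum_x[\mathcal C(x)=0]=n^2$. The constrained sum applies to $\pi$ times the double sum in Eq.~(\ref{eq:square}). Apart from simple terms and the monomial $\pi u^2$, it leaves
\begin{equation}
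\pi'\mathcal C,\qquad \pi'\pi\,Y_{iji'j'},\qquad \pi'\pi\,(u-1)\,\bs_i\cdot\bs_j ,
\label{eq:left}
\end{equation}
where $\pi'$ belongs to the new qubit. The indices are now values of dials. For instance, $\bs_i$ means $\sum_v[i=v]\bs_v$.

\subsection{Reduction to Simple Terms}

\emph{The table.} Note that $a$ and $Q^s$ are readouts. Expanding $\pi'\mathcal C$ gives boundedly many monomials and, for each copy, three terms of the form $Mw_a$ or $Mw_a^2$. Here $M$ is a product of at most three readouts. Write each of these six terms as
\[
\sum_{v<L}\big(M[a_k=v]\big)\circ B_v ,
\]
where $B_v$ is a function of $a_1,\dots,a_{k-1}$ only. Apply a scalar cut for each $v$. The terms $B_vX_v$ and $B_v^2$ are sums of simple terms of the first kind. What remains is $6L$ monomials $M[a_k=v]X_v$, with at most five factors each. We have used $6L$ qubits.

\emph{The visible spins.} In the other two terms of Eq.~(\ref{eq:left}), remove the visible spins one at a time by vector cuts, starting with the outermost factor. Each cut has $\mathbf B$ equal to an addressed spin, so $\mathbf B\cdot\mathbf B=3$. The two terms become the monomials
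\[
\pi'\pi(\bt_1\cdot\bt_2)(\bt_3\cdot\bt_4),\qquad \pi'\pi(u-1)\,\bt_5\cdot\bt_6 ,
\]
together with six \emph{probes} of the form $\bt\cdot\bs_i$.

We cannot afford a mediator for each spin that a probe may address, so we treat $g$ spins together. For $v<L$ put
\[
\mathbf W_v=\sum_{h<g}2^h\bs_{gv+h}.
\]
The $2^g$ sums $\sum_{h<g}\pm2^h$ are distinct. By interpolation there are odd polynomials $q_h$ of degree less than $2^g$ such that $\mathbf e\cdot\bs_{gv+h}=q_h(\mathbf e\cdot\mathbf W_v)$ for every unit vector $\mathbf e$. Let $\mathbf W=\sum_v[i_1=v]\mathbf W_v$. Averaging over the sphere gives
\begin{equation}
\bt\cdot\bs_i=3\sum_{h<g}[i_2=h]\;\mathbb E_{\mathbf e}\big[(\mathbf e\cdot\bt)\,q_h(\mathbf e\cdot\mathbf W)\big].
\label{eq:probe}
\end{equation}
For fixed $\mathbf e$, all factors commute. Whenever a Hermitian $A_{\mathbf e}$ commutes with $\mathbf e\cdot\mathbf W$,
\[
\mathbb E_{\mathbf e}\big[A_{\mathbf e}\,\mathbf e\cdot\mathbf W\big]=\sum_\alpha\mathbb E_{\mathbf e}[e^\alpha A_{\mathbf e}]\circ W^\alpha .
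\]
A vector cut with $\mathbf B=\mathbf W$ therefore replaces one factor $\mathbf e\cdot\mathbf W$ by $\mathbf e\cdot\bt$ for a fresh spin. Expand each $q_h$ in powers and remove all such factors, in fewer than $2^g$ rounds. The spherical average of a product of an even number of factors $\mathbf e\cdot\bt$ on distinct spins is a linear combination of products of disjoint exchanges. Equation~(\ref{eq:probe}) thus becomes a sum of monomials, whose number and length depend only on $g$.

These cuts also produce terms $\bt\cdot\mathbf W$ and $\mathbf W\cdot\mathbf W$. We add them up before reducing them further. Their sum is
\[
\sum_{v<L}[i_1=v]\;\mathbf U_v\cdot\mathbf W_v ,
\]
where $\mathbf U_v$ is a real linear combination of $\mathbf W_v$ and the fresh spins. A scalar cut with $B=[i_1=v]$ turns each summand into a switch and simple terms of the first kind. Each probe therefore costs $L$ qubits, with no factor depending on $g$, and $O_g(1)$ bare spins.

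\emph{Monomials.} Cut off each readout or exchange $B$ in turn by a scalar cut. If $B$ is a readout, then $BX$ and $B^2$ are sums of terms on at most two dials. If $B$ is an exchange, then $BX$ is a switch and $B^2=3-2B$. We are left with a multiple of $X_1\cdots X_q$ on distinct qubits. If $q\ge3$, consider
\[
\mathcal C_\pm=q+1\pm X_1+X_2+\dots+X_q\ge1 .
\]
The coefficient of $X_1\cdots X_q$ in $\mathcal C_\pm^{-1}$ is $\pm(-1)^q\int_0^\infty e^{-(q+1)t}\sinh^qt\,dt$. It is nonzero and has either sign. Our term is therefore $-\gamma\,\mathcal C_\pm^{-1}$, with $\gamma\ge0$, plus shorter products of the $X$'s. The resolvent rule replaces $-\gamma\,\mathcal C_\pm^{-1}$ by terms on at most two qubits, and we repeat with the shorter products.

The number of rounds and qubits needed for a monomial depends only on its length. All monomials can be treated in parallel. The $6L$ monomials from the table cost $O(L)$ qubits, and the others cost $O_g(1)$. Only simple terms now remain.

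\subsection{Encoding in Exchange Interactions}

\emph{From dials to qubits.} Represent a dial with $L'$ values by $L'-1$ qubits with at most one excitation. Enforce this by Lemma~\ref{lem:elim}, with $F=0$ and with $G$ equal to $\sum_{v<v'}\pi_v\pi_{v'}$, summed over dials. On the kernel, each diagonal operator of a dial is an affine function of its $\pi_v$. The projector $\dyad\omega$ is the compression to the kernel of
\[
\frac1{L'}\Big(1+\sum_vX_v+\sum_{v<v'}X_vX_{v'}\Big).
\]
The Hamiltonian now consists of bare exchanges, switches, and a sum $\sum_SH_S$ over sets $S$ of exactly $k$ qubits. Each $H_S$ is a real combination of tensor products of real symmetric $2\times2$ matrices, where we pad with identities if necessary.

\emph{From qubits to spins.} Following Ref.~\cite{cmp}, encode each qubit in the two-dimensional singlet space of a block of four spins. Let $G$ be the sum over blocks of $\mathbf S_{\rm block}^2/2$. A block of spin $1$ then costs energy $1$. Within one block, rotation invariance gives
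\[
\Pi_0\,\sigma_1^\alpha\sigma_j^{\alpha'}\Pi_0=\tfrac13\delta^{\alpha\alpha'}\,\Pi_0\,\bs_1\cdot\bs_j\,\Pi_0 .
\]
In a suitable basis of the singlet space, the operators $\bs_1\cdot\bs_j$ for $j=1,2,3$ are
\[
\begin{pmatrix}3&0\\0&3\end{pmatrix},\qquad
\begin{pmatrix}-3&0\\0&1\end{pmatrix},\qquad
\begin{pmatrix}0&\sqrt3\\\sqrt3&-2\end{pmatrix}.
\]
They span the real symmetric matrices. For every such matrix $O$ there is thus a real combination $\mathbf s(O)$ of $\bs_1,\bs_2,\bs_3$, linear in $O$, with $\mathbf s(1)=\bs_1$ and
\begin{equation}
\Pi_0\,s^\alpha(1)\,s^{\alpha'}(O)\,\Pi_0=\delta^{\alpha\alpha'}O .
\label{eq:block}
\end{equation}

Split each set $S$ into $p$ pairs $(v,v')$ of blocks, and define a linear map by
\[
\Phi_S\Big(\bigotimes_{v\in S}O_v\Big)=\prod_{(v,v')}\mathbf s_v(O_v)\cdot\mathbf s_{v'}(O_{v'}).
\]
Equation~(\ref{eq:block}) gives $\Pi_0\Phi_S(1)\Phi_S(O)\Pi_0=3^pO$. Let $F$ be the sum of the operators
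\[
\theta^{-1}\Phi_S(1)-\frac{k\theta}{2\cdot3^p}\,\Phi_S(H_S),\qquad
\theta^{-1}\mathbf s_v(1)\cdot\mathbf W-\frac\theta2\,\mathbf s_v(X)\cdot\mathbf U ,
\]
one for each set $S$ and one for each switch $X_v\mathbf U\cdot\mathbf W$. Acting on the kernel, the first puts exactly the blocks of $S$ into spin $1$, and the second does so for the block $v$. These sets of blocks are all different, so there are no cross terms at second order. Up to terms proportional to $\theta^2$, the two contributions to $-\Pi_0FG^{-1}F\Pi_0$ are
\[
H_S-\frac{3^p}{k\theta^2},\qquad X_v\,\mathbf U\cdot\mathbf W-\theta^{-2}\,\mathbf W\cdot\mathbf W .
\]
The unwanted parts are constants and bare exchanges, which we cancel in $H_0$. Now $G$, $F$ and $H_0$ all have the form (\ref{eq:exchange}), and hence so does $H$.

\emph{Counting spins.} We used $O(k)$ dials with at most $L$ values, $O(\ell+k\log N)$ binary digits, $O(L)+O_g(1)$ further qubits, and $O_g(1)$ hidden bare spins. Since $\ell\le L$, the total is at most $C_kL+O_g(1)$ spins for large $N$, where $C_k$ does not depend on $g$. This is at most $N_h$ if we choose $g>2C_k/\epsilon$. The unused hidden spins are even in number, and we lock them into singlet pairs by adding their triplet projectors to the last $G$.

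The number of rounds depends only on $g$. The state $\ket\Omega$ is a product of singlet pairs and of encoded states $\ket0$ and $\ket\omega$. It is a total singlet and does not depend on the table. This proves Proposition~\ref{prop}.

\section{Spectrum and Retrieval Dynamics}

\subsection{Lowest Eigenstates}
\label{app:spectrum}

We prove Theorem~\ref{thm:store}. Turn each covering $\mu$ into a covering $\mu'$ of the visible spins, by keeping its bonds between visible spins and pairing the remaining visible spins arbitrarily. At most $N_h$ bonds are lost and at most $N_h/2$ are added. In this appendix $D_\mu$ stands for $D_{\mu'}$.

Apply Proposition~\ref{prop} with
\[
f(d)=\max(R-d,0),\quad \kappa=\frac1{4RK},\quad \ell=\Big\lfloor\min\Big(\frac b{2C_1},c_1N\Big)\Big\rfloor .
\]
Its hypotheses hold for large $C_0$ and small $c$, and $\|H\|\le2^{b/2}$. The error in Eq.~(\ref{eq:sim}) is at most $N^{-\beta}$. Both $K$ and $E_0$ are at most $N^{k+1}$. We write $\approx$ for equality in norm up to $N^{O(1)-\beta}$, where the $O(1)$ depends only on $k$, and we take $\beta$ large.

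Let $\Pi_\mu=[D_\mu\le R]$. We first show that for some constant $c'>0$,
\begin{equation}
\|\Pi_\mu\Pi_\nu\|\le e^{-c'N}\qquad(\mu\ne\nu).
\label{eq:orth}
\end{equation}
The number $q$ of bonds of $\mu'$ that are not in $\nu'$ satisfies $q\ge N'/2-N/100-N_h\ge0.475N$. There are $2q$ spins with different partners in the two coverings. At each of them, Eq.~(\ref{eq:star}) shows that the two triplet projectors sum to at least $1/2$. Summing counts each bond at most twice, so
\[
D_\mu+D_\nu\ge q/2\ge0.237N .
\]
The terms of $D_\mu$ commute, and each term of $D_\nu$ meets at most two of them. Hence $\|e^{-tD_\mu}D_\nu e^{tD_\mu}-D_\nu\|=O(tN)$ for $0\le t\le1$. The operator $Z(t)=e^{-tD_\mu}e^{-tD_\nu}$ therefore obeys
\[
\dot Z=-\big(D_\mu+D_\nu+O(tN)\big)Z .
\]
Differentiating $\|Z\xi\|^2$ for a fixed vector $\xi$ gives $\|Z(t)\|\le e^{-0.237Nt+O(t^2N)}$. Finally, $\|\Pi_\mu\Pi_\nu\|\le e^{2Rt}\|Z(t)\|$ and $2R\le0.22N+2$. A small constant $t$ gives Eq.~(\ref{eq:orth}).

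Let $U$ map $\bigoplus_\mu\operatorname{ran}\Pi_\mu$ to the visible space by adding the components. By Eq.~(\ref{eq:orth}), $\|U^\dagger U-1\|\le Ke^{-c'N}$, so $U$ is exponentially close to an isometry. With $\chi_\mu=1+\kappa\mu$,
\[
T=E_0-U\Big(\bigoplus_\mu\chi_\mu(R-D_\mu)\Big)U^\dagger .
\]
Up to exponentially small errors, the $K$ lowest levels of $T$ are therefore $E_0-R-\mu/(4K)$, with eigenstates $\ket{\psi_{\mu'}}$, and all other levels are at least $E_0-R+3/4$. The corresponding eigenvalues of $T^{-1}$ are isolated by gaps of at least $1/(5KE_0^2)$.

We use two standard facts about Hermitian matrices $A,A'$. Their ordered eigenvalues differ by at most $\|A-A'\|$ (Weyl). If $\Pi$ is the spectral projector of $A$ on an interval, and $\Pi'$ is that of $A'$ on the interval widened by $\eta$ on each side, then~\cite{dk}
\begin{equation}
\|(1-\Pi')\Pi\|\le\|A-A'\|/\eta .
\label{eq:dk}
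\end{equation}
Apply them to Eq.~(\ref{eq:sim}). Since $H>0$, the $K$ lowest levels of $H$ are $\approx E_0-R-\mu/(4K)$, the others exceed $E_0-R+1/2$, and $\ket{\phi_\mu}\approx\ket{\psi_{\mu'}}\ket\Omega$ for a suitable phase. The last state has singlets on all but at most $N_h$ bonds of $\mu$, so its overlap is at least $1-2\epsilon$. This proves Theorem~\ref{thm:store}.

\subsection{Retrieval}
\label{app:retrieval}

We prove Theorem~\ref{thm:retrieve}. Fix $\mu$, and let $\mathcal B_d$ be the visible subspace $D_\mu\le d$. The initial visible state is supported in $\mathcal B_{R-1}$, because $N/10+N_h/2\le R-1$.

Put $V\ket\xi=\ket\xi\ket\Omega$ and $h=E_0-\chi_\mu(R-D_\mu)$. By Eq.~(\ref{eq:orth}), $T\approx h$ on $\mathcal B_R$. Since $\|H\|$ is large, we work with the corrected embedding $\widetilde V=H^{-1}Vh$. On $\mathcal B_R$, Eq.~(\ref{eq:sim}) gives
\begin{equation}
\widetilde V\approx V,\qquad H\widetilde V=Vh\approx\widetilde Vh .
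\label{eq:inter}
\end{equation}
By Duhamel's formula, $e^{iHu}\widetilde V-\widetilde Ve^{ihu}$ has norm at most $|u|N^{O(1)-\beta}$ on $\mathcal B_R$. Write $\varphi(\omega)=\int\hat\varphi(u)e^{i\omega u}du$, where $\hat\varphi$ decays rapidly. Then
\[
\Lambda_{j\alpha}=\int\hat\varphi(u)\,e^{-iHu}\sigma_j^\alpha e^{iHu}\,du,\qquad\|\Lambda_{j\alpha}\|=O(1).
\]

Suppose first that $j$ is visible, with partner $j'$ in $\mu'$. The operator $\sigma_j^\alpha$ maps $\mathcal B_{R-1}$ into $\mathcal B_R$ and changes $h$ by $0$ or $\pm\chi_\mu$. The filter keeps exactly its lowering part $\lambda_{j\alpha}=P_{jj'}\sigma_j^\alpha(1-P_{jj'})$. On $\mathcal B_{R-1}$ we therefore have
\[
\Lambda_{j\alpha}\widetilde V\approx\widetilde V\lambda_{j\alpha},\qquad
\Lambda_{j\alpha}^\dagger\widetilde V\approx\widetilde V\lambda_{j\alpha}^\dagger .
\]
Suppose next that $j$ is hidden. Then $V^\dagger\sigma_j^\alpha V=0$, because $\ket\Omega$ is a singlet, and so $H^{-1}\sigma_j^\alpha V\approx0$. Let $h_d$ be the value of $h$ at $D_\mu=d\le R$. Since $\|\varphi(h_d-H)H\|\le E_0$,
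\[
\Lambda_{j\alpha}\widetilde V\approx\sum_{d\le R}\varphi(h_d-H)\,\sigma_j^\alpha V\,[D_\mu=d]\approx0 .
\]

Let $\mathcal L$ be the generator in Eq.~(\ref{eq:bath}), and let $\mathcal L_0$ be the generator with Hamiltonian $h$ and jump operators $\lambda_{j\alpha}$. The latter preserves the states $\varrho$ supported in $\mathcal B_{R-1}$. For such states we have shown that $\mathcal L(\widetilde V\varrho\widetilde V^\dagger)\approx\widetilde V\mathcal L_0(\varrho)\widetilde V^\dagger$ in trace norm. Duhamel's formula and the contractivity of $e^{t\mathcal L}$ give
\[
\rho(t)\approx V\varrho(t)V^\dagger\quad\text{for }t\le\log N,\qquad \varrho(t)=e^{t\mathcal L_0}\varrho(0).
\]

The three Pauli operators of one spin map a singlet to an orthonormal basis of triplets. Hence $\sum_{j,\alpha}\lambda_{j\alpha}^\dagger\lambda_{j\alpha}=2D_\mu$. Each jump lowers $D_\mu$ by one, so $\tr\varrho(t)D_\mu\le Re^{-2t}$. At $t=\log N$, the weight of $\varrho(t)$ outside $\ket{\psi_{\mu'}}$ is thus at most $0.12/N$. Its distance from that state in trace norm is at most $2\sqrt{0.12/N}<0.7N^{-1/2}$. This proves the claim at $t=\log N$.

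The energy of $\ket{\phi_\mu}$ is less than $1/2$ above the ground state, so every $\Lambda_{j\alpha}$ annihilates it. It is therefore exactly stationary, and the distance to it cannot increase at later times. This proves Theorem~\ref{thm:retrieve}.

\section{Upper Bound on the Storage Capacity}
\label{app:limit}

\subsection{Graphs of Entangled Pairs}

Write $m_0=1/2+3\gamma$. For a state $\rho$, let $\Gamma(\rho)$ be the graph of pairs with $\tr\rho P_{ij}>1/2+\gamma$. By Eq.~(\ref{eq:star}), its degrees are at most $1/(2\gamma)$, so it has at most $N/(4\gamma)$ edges. Say that a graph with at most this many edges \emph{fits} $\mu$ if it contains at least $\gamma N$ bonds of $\mu$.

If a fraction $x$ of the bonds of $\mu$ lie in $\Gamma(\rho)$, then $m_\mu(\rho)\le1/2+\gamma+x/2$. Thus $m_\mu(\rho)\ge1/2+2\gamma$ implies that $\Gamma(\rho)$ fits $\mu$. On the other hand, Eq.~(\ref{eq:bonds}) shows that a fixed graph fits a uniform covering with probability at most
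\begin{equation}
2^{N/(4\gamma)}/\lceil\gamma N\rceil!\le N^{-\gamma N/2}
\label{eq:fit}
\end{equation}
for large $N$. It remains to count the lists of graphs that a Hamiltonian can produce.

A spectral window contains too many superpositions to count directly. We replace them by conditioned versions of one mixed state, using a measurement and chain-rule argument in the spirit of Ref.~\cite{bhar}. A \emph{record} $x$ consists of a subset of the spins and one of the six directions $\mathbf x_i\in\{\pm\mathbf e_x,\pm\mathbf e_y,\pm\mathbf e_z\}$ for each spin in it. There are $7^N$ records. Let $\Pi_x=\prod_i(1+\mathbf x_i\cdot\bs_i)/2$ over the subset, and put $\rho_x=\Pi_x\rho\Pi_x/\tr\rho\Pi_x$ when the denominator is positive.

\begin{lemma}\label{lem:pin}
Let $\ket\phi$ be a unit vector and $\rho$ a state with $\dyad\phi\le e^{2N/\log N}\rho$. For every covering $\mu$ there is a record $x$ with $m_\mu(\rho_x)\ge m_\mu(\phi)-O((\log N)^{-1/4})$.
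\end{lemma}

\emph{Proof.} Order the bonds of $\mu$ at random. Measure both spins of each of the first $t_0=\lceil N/\sqrt{\log N}\rceil$ bonds, along independent random coordinate axes. For every ordering, the outcome law under $\phi$ is at most $e^{2N/\log N}$ times the law under $\rho$. Their relative entropy is therefore at most $2N/\log N$.

By the chain rule there is $t<t_0$ with the following property. Let $x$ be the record of the first $t$ bonds, drawn under $\phi$, and let $(ij)$ be the next bond. Then the conditional outcome laws on $(ij)$ under $\phi_x$ and $\rho_x$ have mean relative entropy at most $2/\sqrt{\log N}$. The singlet weight is the mean of the bounded function $(1-9\,\mathbf x_i\cdot\mathbf x_j)/4$ of this outcome. Pinsker's inequality gives
\[
\mathbb E\tr\rho_xP_{ij}\ge\mathbb E\tr\phi_xP_{ij}-O((\log N)^{-1/4}).
\]
The expectation on the right equals $m_\mu(\phi)$, because measuring other spins does not change the mean of $P_{ij}$. Given $x$, the bond $(ij)$ is uniform among the $N/2-t$ unmeasured bonds. Hence $\mathbb E\,m_\mu(\rho_x)\ge(1-2t/N)\,\mathbb E\tr\rho_xP_{ij}$, and some record attains the bound. $\square$

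\subsection{Counting Hamiltonians}

A $k$-local Hamiltonian has $v_0=O(N^k)$ real Pauli coefficients.

\emph{The case $b\le N$.} The zero Hamiltonian stores nothing, so we may normalize $\|H\|=1$. Round its coefficients to multiples of $2^{-b}/(Nv_0)$. The result $H'$ satisfies $\|H-H'\|\le2^{-b}/N$. Since $b\ge\log N$, it belongs to a fixed list of $\exp O(N^kb)$ Hamiltonians.

Suppose that $H$ stores $\mu$ through a state $\ket\phi$ and a window $(E,\delta)$. Let $\Pi'$ be the spectral projector of $H'$ on $[E-3\delta/2,E+3\delta/2]$. By Weyl's inequality its rank is at most $e^{N/\log N}$. By Eq.~(\ref{eq:dk}), $\|(1-\Pi')\phi\|\le2/N$. Apply Lemma~\ref{lem:pin} to the normalized vector $\Pi'\ket\phi$ and to $\rho=\Pi'/\tr\Pi'$. For large $N$ it gives a record $x$ such that $\Gamma(\rho_x)$ fits $\mu$.

Given $H'$, there are at most $4^N$ spectral projectors on intervals, and there are $7^N$ records. By Eq.~(\ref{eq:fit}) and independence, the probability that some $H$ stores all $K$ coverings is at most
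\[
e^{O(N^kb)}\,28^{NK}\,N^{-\gamma NK/2}.
\]
This is below $e^{-N}$ when $K\ge CN^{k-1}b/\log N$ with $C$ large.

\emph{The case $b>N$.} We may discard coverings and assume $K=\lceil CN^k/\log N\rceil$. We replace rounding by a count of sign patterns, as in Ref.~\cite{gj}. Warren's theorem~\cite{warren,gj} states that $s$ real polynomials of degree at most $q\ge1$ in $v\le s$ variables take at most $(8eqs/v)^v$ sign vectors in $\{-,0,+\}^s$.

Suppose again that $H$ stores $\mu$ through $\ket\phi$ and $(E,\delta)$. Put
\[
Z=\delta^{2N}+(H-E)^{2N},\qquad \rho=Z^{-1}/\tr Z^{-1}.
\]
The two conditions of the storage criterion give
\[
\dyad\phi\le2\delta^{2N}Z^{-1},\qquad \tr\big(\delta^{2N}Z^{-1}\big)\le e^{N/\log N}+2^N4^{-N}.
\]
Lemma~\ref{lem:pin} therefore supplies a record $x$ such that $\Gamma(\rho_x)$ fits $\mu$. The adjugate of $Z$ is a positive multiple of $\rho$. A pair $(ij)$ thus belongs to $\Gamma(\rho_x)$ exactly when
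\[
\tr\Big[\big(P_{ij}-\tfrac12-\gamma\big)\,\Pi_x\operatorname{adj}(Z)\,\Pi_x\Big]>0 .
\]
The left side is a real polynomial of degree at most $2N\cdot2^N$ in $E$, $\delta$ and the coefficients of $H$.

Fix one record for each memory, which can be done in $7^{NK}$ ways. The $K$ graphs are then determined by the signs of $K\binom N2$ polynomials in $v_0+2K$ variables. By Warren's theorem there are at most $\exp O(N(v_0+K))$ possibilities. The probability that some $H$ stores all the coverings is therefore at most
\[
e^{O(N^{k+1}+NK)}\,N^{-\gamma NK/2},
\]
which is below $e^{-N}$ for large $C$ and $N$. This proves Theorem~\ref{thm:limit}.

\end{document}
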